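\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\UG}{\Delta^\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sig}{\Sigma_2^{\mathrm P}}
\newcommand{\pos}[1]{\left[#1\right]^+}
\newcommand{\nl}{\underline{n}}
\newcommand{\nh}{\overline{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\bx}{\pmb{x}}

\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Robust selection with information discovery:\\ $\Sig$-completeness and approximation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the selection of $p$ out of $n$ items under budgeted cost uncertainty, when some costs may be queried before the items are chosen. For the discrete budget, the complexity of this problem was known for $p=1$. We determine its complexity and its approximability for general $p$. With only a bound on the number of queries, the problem is $\Sig$-complete, so it has no compact mixed-integer linear formulation unless the polynomial hierarchy collapses. We nevertheless give a polynomial-time approximation scheme, which also handles a knapsack constraint on the queries. A second reduction shows that no fully polynomial scheme exists unless P${}={}$NP, again for a bound on the number of queries. Finally, we give a polynomial-time approximation scheme for the continuous budget, where the problem was recently shown to be NP-hard.
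\end{abstract}

\section{Introduction}

Budgeted uncertainty owes much of its success to a theorem of Bertsimas and Sim~\cite{BS03}: the min-max counterpart of a polynomially solvable combinatorial problem remains polynomially solvable. In this model, item $i\in[n]=\{1,\dots,n\}$ has a nominal cost $\bar c_i\ge0$ and a deviation $\hat c_i\ge 0$, and the items that deviate are described by a vector of
\[
\UG=\Big\{\pmb\delta\in\{0,1\}^n \;\Big|\; \sum_{i\in[n]}\delta_i\le\Gamma\Big\}.
\]

Decision-dependent information discovery, introduced in robust optimization by Vayanos, Georghiou and Yu~\cite{VGY}, adds the possibility of measuring some parameters first. Its applications include project portfolios and preference elicitation~\cite{VGY}, as well as routing with sensors~\cite{PGDT}. The decision maker queries a set $I$ from a family $\I$ and the adversary reveals $\gamma_i$ for $i\in I$. A solution is then chosen, and the adversary completes the scenario within $\UG(I,\pmb\gamma)=\{\pmb\delta\in\UG\mid\delta_i=\gamma_i\ \forall i\in I\}$. For the selection set $\X=\{\bx\in\{0,1\}^n\mid\sum_i x_i=p\}$, this gives the problem
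\begin{equation}\label{eq:OU}\tag{OU$_p$}
\min_{I\in\I}\Psi(I),\qquad
\Psi(I)=\max_{\pmb\gamma\in\UG}\ \min_{\bx\in\X}\ \max_{\pmb\delta\in\UG(I,\pmb\gamma)}\ \sum_{i\in[n]}(\bar c_i+\delta_i\hat c_i)x_i .
\end{equation}
We study it for selection query sets and for the more general knapsack query sets,
\[
\I^{SEL}=\{I\subseteq[n]\mid |I|\le q\},\qquad \I^{KP}=\Big\{I\subseteq[n]\;\Big|\;\sum_{i\in I}a_i\le C\Big\}.
\]

Selection is about the simplest nominal problem there is, so any difficulty in~\eqref{eq:OU} is caused by information discovery itself. Chen, Goerigk and Poss~\cite{CGP} solved the case $p=1$ in $O(n)$ for $\I^{SEL}$ and in $O(n\log n)$ for $\I^{KP}$. They also gave a compact mixed-integer linear program (MILP) for a variant with constraint uncertainty. They left two directions open: selecting several items, and replacing $\UG$ by the continuous budget polytope.

The second direction has seen progress. For polyhedral uncertainty, Omer, Poss and Rougier~\cite{OPR} evaluate a query set by linear programming and obtain a compact MILP. For the budget polytope, Chen, German, Omer and Poss~\cite{CGOP} proved that the problem is in NP, that it is NP-hard already for $p=2$, and that it is polynomial when all deviations are equal. We know of no hardness result for~\eqref{eq:OU} with $\I^{SEL}$, and of no approximation scheme for general $p$ under either budget.

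\paragraph{Contributions and structure of the paper}
Section~\ref{sec:discrete} treats the discrete budget and proves three results.
\begin{itemize}
\item Problem~\eqref{eq:OU} with $\I^{SEL}$ is $\Sig$-complete (Theorem~\ref{thm:sigma}). Information discovery thus lifts a polynomial robust problem by two levels of the polynomial hierarchy. Unless the hierarchy collapses, the MILPs of~\cite{CGP,OPR} and the NP membership of~\cite{CGOP} have no analogue here.
\item The same problem is strongly NP-hard, and it has no fully polynomial-time approximation scheme (FPTAS) unless P${}={}$NP (Theorem~\ref{thm:strong}).
\item Problem~\eqref{eq:OU} with $\I^{KP}$ has a polynomial-time approximation scheme (PTAS), with $p$ and $\Gamma$ part of the input (Theorem~\ref{thm:ptas}).
\end{itemize}
The PTAS is our main result. Rounding the costs and enumerating the number of queries per type of item only gives quasi-polynomial time. Moreover, these numbers cannot simply be rounded, since one missing query can change $\Psi$ by an arbitrary factor. We show that, for fixed accuracy, a signature of $O(\log n)$ bits retains all that matters about a good query set, and that the lightest set with a given signature is found by linear programming. Section~\ref{sec:cont} gives a PTAS for the continuous budget (Theorem~\ref{thm:cont}) by a different and much shorter argument. Section~\ref{sec:conc} concludes.

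\paragraph{Additional references}
Two-stage robust selection with a discrete budget is NP-hard, but it has a compact MILP~\cite{CGKZ,GHW}. The general completeness theorems of~\cite{GJOW} for multi-level problems start from an NP-complete nominal problem and do not apply to selection. Approximation schemes for $\Sig$-hard problems are known for knapsack interdiction~\cite{CCLW,CWZ}. The short encoding of a monotone sequence by geometric rounding, which our signatures use, is a classical device; see for instance~\cite{Birge}.

\paragraph{Further notation}
We write $\ell_i=\bar c_i$, $d_i=\hat c_i$ and $h_i=\ell_i+d_i$, and call $\ell_i$ and $h_i$ the low and the high cost of item $i$. We let $\pos{z}=\max\{0,z\}$ and $v(X)=\sum_{i\in X}v_i$. The optimal value is denoted by OPT. We assume $1\le p\le n$ and $0<\Gamma\le n$.

\section{Discrete budgeted uncertainty}\label{sec:discrete}

Section~\ref{sec:basic} gives the expression of $\Psi$ used throughout. Sections~\ref{sec:sigma} and~\ref{sec:strong} contain the hardness results. Section~\ref{sec:ptas}, which is independent of them, contains the approximation scheme.

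\subsection{Additional definitions and basic properties}\label{sec:basic}

An \emph{attack} on $I$ is a set $A\subseteq I$ with $|A|\le\Gamma$, and its \emph{reserve} is $r=\Gamma-|A|$. Let $\psi(I,A)$ be the value of the last two stages when exactly the items of $A$ are revealed to deviate, so that $\Psi(I)=\max_A\psi(I,A)$. For $\theta\ge0$, the \emph{cost vector of $(I,A,\theta)$} is
\[
c_i^\theta=\begin{cases}h_i& i\in A,\\ \ell_i& i\in I\setminus A,\\ \max\{\ell_i,h_i-\theta\}& i\notin I.\end{cases}
\]
Let $\sigma(\bc)$ be the sum of the $p$ smallest entries of $\bc$, and let
\[
\Lag(\theta,\lambda)=r\theta+p\lambda-\sum_{i\in[n]}\pos{\lambda-c^\theta_i}.
\]

\begin{observation}\label{obs:dual}
We have $\psi(I,A)=\min_{\theta\ge0}\{r\theta+\sigma(\bc^\theta)\}=\min_{\theta\ge0}\max_\lambda\Lag(\theta,\lambda)$. The minimum is attained in $\{0,d_1,\dots,d_n\}$, and the maximum at the $p$-th smallest entry of $\bc^\theta$.
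\end{observation}
\begin{proof}
As in~\cite{BS03}, the sum of the $r$ largest deviations of a set $S$ is $\min_{\theta\ge 0}\{r\theta+\sum_{i\in S}\pos{d_i-\theta}\}$. Apply this to the selected unqueried items and exchange the two minimizations. The second equality is linear programming duality for the selection problem.
\end{proof}

Every outcome of the game is a sum of $p$ low or high costs. Hence $\Psi(I)$ is non-decreasing in $(\pmb\ell,\pmb h)$, and $\min\{\Psi(I),z\}$ is unchanged if all low and high costs are capped at $z$.

\subsection{$\Sig$-completeness for selection query sets}\label{sec:sigma}

We reduce from \textsc{Subset-Sum-Interval}. Given positive integers $y_1,\dots,y_{k_0}$, $R$ and $m\le k_0$, it asks whether some integer in $[R,R+2^m)$ is not a subset sum of the $y_i$. This problem is $\Sig$-complete~\cite{EW}; see also~\cite{CCLW}. In our instance, the decision maker completes the selection either with safe items or with unqueried risky ones. The adversary defeats both options only by hitting a sum exactly.

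\begin{theorem}\label{thm:sigma}
The decision version of~\eqref{eq:OU} with $\I=\I^{SEL}$ is $\Sig$-complete.
\end{theorem}
\begin{proof}
The question has the form $\exists I\,\forall A:\psi(I,A)\le z$, and $\psi$ is computable in polynomial time by Observation~\ref{obs:dual}. This proves membership.

\emph{Construction.} Let $T=R+2^m-1$, let $x_j=2^{j-1}$ for $j\le m$, and let $x_j=0$ for $m<j\le 2m$. Let $B=2(1+T+\sum_jx_j+\sum_iy_i)$ and $k=k_0+5$. Append five copies of $B/2$ and $k$ zeros to the list $\pmb y$. The instance is a \emph{yes}-instance if and only if
\begin{equation}\label{eq:qss}
\exists X\subseteq[2m],\ |X|=m,\quad\forall Y\subseteq[2k],\ |Y|=k:\quad x(X)+y(Y)\ne T.
\end{equation}
Set $q=2k+m$, $\Gamma=k+2m$, $D=10(m+k)B$ and $p=2m+2k+20m(k+1)(m+k)$. Define $\Theta$ by $2m\Theta=(p-2m-2k)B+mB+2T$, so that $\Theta\ge(k+1)D$. The items are as follows.
\[
\begin{array}{l|c|c|c}
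\text{type}&\text{number}&\ell&d\\\hline
x\text{-item }j&2m&D-B-x_j&\Theta+B-x_j\\
y\text{-item }i&2k&y_i&D+y_i\\
\text{risky}&p+q&D&\Theta\\
\text{safe}&p&D+B&0
\end{array}
\]
Let $Z=p(D+B)-\sum(D+B-\ell_i)$, the sum being over the $x$- and $y$-items, and let $V=Z+2mB+kD+T$. We prove that OPT${}\le V-1$ if~\eqref{eq:qss} holds, and that OPT${}\ge V$ otherwise.

Given $I$, let $X$ be the set of unqueried $x$-items and $\rho$ the number of queried risky items. Let $g_i=\min\{h_i,D+B\}-\ell_i$. This is $2B+x_j$ for $x$-item $j$ and $D+y_i$ for $y$-item $i$. If $W$ is any set of at most $r$ unqueried $x$- or $y$-items, then
\begin{equation}\label{eq:safe}
\Lag(\theta,D+B)\ge Z-\rho B+g(A\cup W)\qquad\text{for }\theta\le\Theta-B.
\end{equation}
Indeed, unqueried risky items cost at least $D+B$, and $\min\{c_i^\theta,D+B\}-\ell_i\ge g_i-\theta$ for $i\in W$. Let $A_x$ and $A_y$ be the sets of attacked $x$- and $y$-items. If all $y$-items are queried, the definition of $\Theta$ gives
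\begin{equation}\label{eq:risky}
\Lag(\Theta,D)=Z+mB+2T+(r-2m)\Theta+\sum_{j\in X}(B-x_j)+\sum_{j\in A_x}(B+x_j)+\sum_{i\in A_y}(D-y_i).
\end{equation}

\emph{Suppose that~\eqref{eq:qss} holds with the set $X$.} Query all $y$-items and the $x$-items outside $X$. For any attack, the $p$-th smallest cost is $D+B$ at $\theta=0$ and $D$ at $\theta=\Theta$. Thus $\psi(I,A)$ is at most~\eqref{eq:risky}, and at most $\Lag(0,D+B)=Z+g(A\cup X)$.
\begin{itemize}
\item If $r<2m$, then~\eqref{eq:risky} is at most $V-\Theta+T+2mB+kD\le V-1$.
\item If $|A_y|<k$, then $Z+g(A\cup X)\le V-D+(2m+k+1)B\le V-1$.
\item Otherwise $r=2m$, $A=A_y$ and $|A|=k$. With $s=x(X)+y(A)\neq T$, the two bounds are $V+T-s$ and $V+s-T$. One of them is at most $V-1$.
\end{itemize}

\emph{Suppose that~\eqref{eq:qss} fails}, and let $|I|\le q$. Let $u$ be the number of unqueried $y$-items.

Assume first that $u=0$. Then $|X|=m+j$ with $\rho\le j\le m$. Attack a set $Y$ of $k$ $y$-items, so that $r=2m$, and let $s=x(X)+y(Y)$. If $j=0$, choose $Y$ with $s=T$. If $j\ge1$, choose $k$ zeros. In both cases $|s-T|\le jB$. For $\theta\le\Theta-B$, inequality~\eqref{eq:safe} with $W=X$ gives $\Lag(\theta,D+B)\ge V+jB+s-T\ge V$. By~\eqref{eq:risky}, $\Lag(\Theta,D)=V+jB+T-s\ge V$. For $\theta\ge\Theta$, only the $|X|\le r$ costs of $X$ still decrease, so $\Lag(\theta,D)\ge\Lag(\Theta,D)$. For $\theta=\Theta-e$ with $0\le e\le B$, at most $3m+2k$ items cost less than $D+e$, so
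\[
\Lag(\theta,D+e)\ge\Lag(\Theta,D)+e(p-2m-3m-2k)\ge V.
\]
Hence $\psi(I,Y)\ge V$.

Assume now that $u\ge1$. We attack at most $k-1$ items, so $r\ge2m+1$. For $\theta\ge\Theta-B$, we then have $\Lag(\theta,D)\ge Z+\Theta-(2m+1)B\ge V$. For $\theta\le\Theta-B$ we use~\eqref{eq:safe}.
\begin{itemize}
\item If $u\ge2$, take a set $Y$ of $k+1$ $y$-items, at least two of them unqueried. With $A=Y\cap I$ and $W=Y\setminus I$, the bound is at least $Z-qB+(k+1)D\ge V$.
\item If $u=1$, take a set $Y$ of $k$ $y$-items containing the unqueried one and the five copies of $B/2$. Let $A=Y\cap I$ and $W=(Y\setminus I)\cup X$. As $|X|\ge m-1+\rho$, the bound is at least $Z+2(m-1)B+kD+5B/2\ge V$.\qedhere
\end{itemize}
\end{proof}

Mixed-integer linear programming is in NP, which yields the usual consequence~\cite{Woeginger}.

\begin{corollary}
Unless $\mathrm{NP}=\Sig$, no polynomial-time algorithm transforms the instances of~\eqref{eq:OU} with $\I^{SEL}$ into MILPs with the same optimal value.
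\end{corollary}

\subsection{Strong NP-hardness for selection query sets}\label{sec:strong}

The previous reduction uses exponentially large numbers, so it does not exclude an FPTAS. To do so we go through an auxiliary problem. A \emph{tent} is a function $T_i(t)=\pos{\min\{t-\alpha_i,\beta_i-t\}}$ with integers $\alpha_i<\beta_i$. The \emph{load} of a set $U$ of tents is $T_U=\sum_{i\in U}T_i$. In \textsc{Tent Packing}, we are given $\nu$ tents, an integer $k\in[\nu]$, and integer \emph{checkpoints} $t$ with integer capacities $\kappa(t)\ge0$. We ask for a set $U$ of $k$ tents with $T_U(t)\le\kappa(t)$ at every checkpoint.

\begin{lemma}\label{lem:tent}
\textsc{Tent Packing} is strongly NP-hard.
\end{lemma}
\begin{proof}
\emph{From satisfiability to a table of increments.} Take a CNF formula with variables $\xi_1,\dots,\xi_\mu$ and $m\ge2$ clauses. We build a table with $R=2m-1$ rows and $N=3\mu+1$ columns, whose odd rows correspond to the clauses. In each cell, one increment must be chosen from the following set.
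\[
\begin{array}{l|c|c|c|c}
\text{column}&3j-2&3j-1&3j&N\\\hline
\text{odd row}&\{-2,0,2\}&\{-2,2\}&\{0\}\cup S_j&\{-1,-3\}\\
\text{even row}&\{-2,0,2\}&\{-2,2\}&\{0,2\}&\{0\}
\end{array}
\]
Here $S_j$ contains $3$ if the clause contains $\xi_j$, and $-1$ if it contains $\neg\xi_j$. Let $P_\rho(i)$ be the sum of the first $i$ increments of row $\rho$. We require, for all $i$,
\begin{equation}\label{eq:table}
P_\rho(N)=0,\qquad P_\rho(i)\le\begin{cases}3&\rho\text{ odd},\\0&\rho\text{ even},\end{cases}\qquad P_\rho(i)+P_{\rho+1}(i)\ge0\quad(\rho<R).
\end{equation}

Suppose that~\eqref{eq:table} holds. Odd rows then stay in $[0,3]$ and even rows in $[-3,0]$. Let the \emph{bit} of a row at column $i$ be $1$ if $|P_\rho(i)|\ge2$, and $0$ otherwise. The bit of an odd row is at least that of its neighbors, and column $3j-1$ flips every bit. So all rows have the same bit at column $3j-2$, and we assign it to $\xi_j$. An odd row must have an odd value at column $N-1$. Its first change of parity occurs in a column $3j$, and goes either from $0$ to $3$ or from $2$ to $1$. In the first case $\xi_j=1$ and the clause contains $\xi_j$. In the second case $\xi_j=0$ and the clause contains $\neg\xi_j$. Hence the formula is satisfied.

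Conversely, take a satisfying assignment. Let even rows take the values $-2\xi_j$, $-2(1-\xi_j)$ and $0$ in columns $3j-2$, $3j-1$ and $3j$. Let odd rows have the bits $\xi_j$ and $1-\xi_j$ in columns $3j-2$ and $3j-1$, and use an increment of some $S_j$ exactly once, for a true literal. Then~\eqref{eq:table} can be met by the choice of the last increment.

\emph{From the table to tents.} Let $s=20N$, $w=2s(N+1)^2$ and $k=RN$. For each cell $(\rho,j)$ and each of its increments $v$, create the tent $\pos{w-|t-2w\rho-sj-v|}$. Let $T^0$ be the load that would result from one tent with $v=0$ in every cell. For $0\le i\le N$ there are two kinds of checkpoints.
\begin{itemize}
\item The \emph{peak} $t=2w\rho+s(i+\frac12)$, for $\rho\in[R]$, meets only tents of row $\rho$. Its capacity is $T^0(t)+6$ if $\rho$ is odd and $0<i<N$, and $T^0(t)$ otherwise.
\item The \emph{valley} $t=2w\rho+w+s(i+\frac12)$, for $\rho\in[R-1]$, meets only the tents of the cells $(\rho,j)$ with $j>i$ and $(\rho+1,j)$ with $j\le i$. Its capacity is $T^0(t)$.
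\end{itemize}
If $U$ has one tent per cell, then $T_U-T^0$ equals $2P_\rho(i)-P_\rho(N)$ at a peak and $P_\rho(N)-P_\rho(i)-P_{\rho+1}(i)$ at a valley. The peaks with $i\in\{0,N\}$ force $P_\rho(N)=0$, so the capacities express exactly~\eqref{eq:table}.

It remains to show that every feasible $U$ has one tent per cell. Let it have $1+e_{\rho j}$ tents in cell $(\rho,j)$. A row with more than $N$ tents loads its peaks by at least $(N+1)(w-s(N+1))>Nw+6$. So every row has exactly $N$ tents, and $\sum_je_{\rho j}=0$. The peaks now give $\sum_je_{\rho j}|j-i-\frac12|\ge-(3N+6)/s>-\frac12$. This sum is a multiple of $\frac12$, so it is non-negative. The cases $i=0$ and $i=N$ yield $\sum_jje_{\rho j}=0$. Therefore
\[
E_\rho(i):=\sum_je_{\rho j}\pos{i+\tfrac12-j}=\sum_je_{\rho j}\pos{j-i-\tfrac12}\ge0 .
\]
The valleys give $E_\rho(i)+E_{\rho+1}(i)\le6N/s<\frac12$. Thus all $E_\rho(i)$ vanish, and $e_{\rho i}=0$ follows by induction on $i$. All numbers are polynomially bounded.
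\end{proof}

In the next reduction, the adversary chooses a checkpoint through the size of the reserve, and a tent is the price of not querying an item.

\begin{theorem}\label{thm:strong}
Problem~\eqref{eq:OU} with $\I=\I^{SEL}$ is strongly NP-hard. It has no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
\emph{Construction.} Take an instance of \textsc{Tent Packing} with polynomially bounded numbers. Multiply all endpoints, checkpoints and capacities by $k+1$, so that a violated capacity is violated by more than $k$. Translate the instance so that all endpoints and checkpoints lie in $(L,2L)$, for a polynomially bounded integer $L$ larger than $k$ and all capacities. Set $\kappa(L-1)=\kappa(L)=0$, and $\kappa(t)=\nu L$ at the integers of $(L,2L]$ that are not checkpoints. These additional capacities are never violated. Let $\kappa''(t)=\kappa(t+1)-2\kappa(t)+\kappa(t-1)$ and $M=2\nu L+2\nu$, so that $M+\kappa''(t)\ge2\nu$ for $L\le t<2L$.

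Set $\Lambda=2L$, $\Gamma=ML$, $p=2\Gamma+1$ and $q=\Gamma+1+\nu-k$. Let $Z=(\Gamma+1)\Lambda+M\sum_{t=L}^{2L-1}t$. We create
\begin{itemize}
\item for each tent, a \emph{tent item} with $\ell_i=\Lambda+\alpha_i$ and $d_i=\beta_i$;
\item $\Gamma+1$ \emph{absorbers} with $\ell=\Lambda$ and $d=Z+2L$;
\item for each integer $t\in[L,2L)$, $M$ \emph{pins} with $\ell=0$ and $d=t$, so $\Gamma$ pins in total;
\item for each integer $t\in[L,2L)$, $M+\kappa''(t)-|\{i\mid\alpha_i=t\}|$ \emph{safe items} with $\ell=\Lambda+t$ and $d=0$, and also $\Gamma+k$ safe items with $\ell=\Lambda+2L$ and $d=0$.
\end{itemize}
Let $g(t)=\sum\pos{\Lambda+t-\ell_i}$, summed over the tent items and the safe items. This convex function vanishes for $t\le L$. Its slope jumps by $M+\kappa''(t)\ge k$ at each integer $t\in[L,2L)$, and by $\Gamma+k$ at $2L$. Summing second differences gives
\begin{equation}\label{eq:base}
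(\Gamma+1)\Lambda+\Gamma t+\sum_{i\text{ pin}}\pos{d_i-t}-g(t)=Z-\kappa(t)\qquad\text{for all integers }t\in[L,2L].
\end{equation}
Furthermore, an unqueried tent item satisfies
\begin{equation}\label{eq:tentloss}
\pos{\Lambda+t'-c_i^\theta}=\pos{t'-\alpha_i}-\pos{\min\{t'-\alpha_i,\beta_i-\theta\}} .
\end{equation}

\emph{A packing $U$ gives a set $I$ with $\Psi(I)\le Z+k$.} Query the absorbers and the tent items outside $U$. Consider an attack of size $j$. Choose an integer $t\in[L,2L]$ at which $j+k$ is a subgradient of $g$, and let $\theta=t$. Only pins cost less than $\Lambda$, so the $p$-th smallest cost is $\Lambda+t'$ with $t'\ge0$. Attacking an item lowers its term $\pos{\Lambda+t'-c_i^\theta}$ by at most $t'$. By~\eqref{eq:base} and~\eqref{eq:tentloss},
\[
\psi(I,A)\le\Lag(t,\Lambda+t')\le Z-\kappa(t)+\big(g(t)-g(t')+j(t'-t)\big)+\sum_{i\in U}\pos{\min\{t'-\alpha_i,\beta_i-t\}}.
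\]
If $t'\ge t$, the parenthesis is at most $-k(t'-t)$ and the sum is at most $T_U(t)+k(t'-t)$. If $t'<t$, the sum is at most $T_U(t)$. The parenthesis is then at most $k$, because the slope of $g$ is at most $j+k$ on $(t-1,t)$ and at most $j$ to the left of $t-1$. In both cases $\psi(I,A)\le Z+k$.

\emph{A set $I\in\I^{SEL}$ with $\Psi(I)\le Z+k$ gives a packing.} Suppose first that some absorber $i_0$ is unqueried. Let $A^+$ consist of the $\Gamma-M$ pins with $d>L$ and of $M+1$ absorbers including $i_0$. We can choose $A^+$ with at least two unqueried items, because if $i_0$ is the only unqueried absorber, then at most $\nu$ pins are queried. The attack $A^+\cap I$ has reserve $|A^+\setminus I|-1\ge1$. A selection containing $i_0$ then costs more than $Z+k$. Against any other selection, the adversary raises all of $A^+\setminus\{i_0\}$. The selection then costs as much as under the vector $\bc$ in which all of $A^+$ is high. This is at least $p(\Lambda+L)-\sum_i\pos{\Lambda+L-c_i}=Z+L>Z+k$, a contradiction.

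So all absorbers are queried. The set $U$ of unqueried tent items then has at least $k$ elements, and at most $\nu$ pins are queried. Fix a checkpoint $t$, and let $u$ be the number of unqueried pins with $d>t$. Attack the queried pins with $d>t$, and as many absorbers as is needed to leave the reserve $r=u+\nu$. This is possible since at least $M\ge\nu$ pins have $d\le t$. The slope of $\theta\mapsto\Lag(\theta,\Lambda+t)$ is
\[
r-|\{i\notin I\mid\ell_i<h_i-\theta<\Lambda+t\}|.
\]
For $\theta<t$, this set contains at least $u+M-\nu\ge r$ pins. For $\theta>t$, it has at most $u+\nu$ elements. The minimum is therefore attained at $\theta=t$, and~\eqref{eq:base} and~\eqref{eq:tentloss} give
\[
Z+k\ge\psi(I,A)\ge\Lag(t,\Lambda+t)=Z-\kappa(t)+T_U(t).
\]
By the initial scaling, $T_U(t)\le\kappa(t)$. Thus any $k$ tents of $U$ form a packing.

All data are polynomially bounded integers, which proves strong NP-hardness. On a \emph{yes}-instance, an FPTAS run with $\eps=1/(Z+k+1)$ returns a set with $\Psi(I)\le Z+k$. A packing can be read off from it and checked in polynomial time.
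\end{proof}

\subsection{Approximation scheme for knapsack query sets}\label{sec:ptas}

Fix $\eps\le1/100$ with $1/\eps$ integer. The \emph{grid} is the set of numbers $(1+\eps)^j\eps/n$, $j=0,1,\dots$, that are at most $3$. It has $O(\eps^{-1}\log(n/\eps))$ elements. Until the proof of Theorem~\ref{thm:ptas}, we work with normalized instances.

\begin{assumption}\label{ass:grid}
All low and high costs lie in the grid, the items are numbered by non-decreasing low cost, and some $I^*\in\I^{KP}$ has $\Psi(I^*)\le1$.
\end{assumption}

The \emph{first} $k$ items of a set are those of smallest index, or the whole set if it has fewer than $k$ items. We build a polynomial list of query sets, one of which has value at most $1+10\eps$.

\subsubsection{Signatures}

For a set $X$ of items and $t\ge0$, let
\[
\nl(X,t)=|\{i\in X\mid\ell_i>t\}|,\qquad\nh(X,t)=|\{i\in X\mid h_i>t\}|.
\]
The \emph{level} of an integer $z\ge1$ is $\lfloor\log_{1+\eps^3}z\rfloor$, and the level of $0$ is $-1$. Consider a partition of $[n]$ into \emph{blocks}. The \emph{signature} of $I$ records, for each block $B$,
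\begin{itemize}
\item the exact value of $|B\cap I|$;
\item the levels of $\nl(X,t)$ and $\nh(X,t)$, for $X\in\{B\cap I,B\setminus I\}$ and all $t$ in the grid.
\end{itemize}

\begin{lemma}\label{lem:sign}
Given a partition into $b$ blocks, we can list $(n/\eps)^{O(b\eps^{-3})}$ candidates that include all signatures. For each candidate, we can find in polynomial time a set of minimum weight $a(I)$ with that signature, if there is one.
\end{lemma}
\begin{proof}
There are at most $2^{u+v}$ non-increasing sequences of length $u$ with $v$ possible values. Each block contributes one integer in $[0,n]$ and four such sequences, with $u+v=O(\eps^{-3}\log(n/\eps))$. A signature amounts to integer lower and upper bounds on $|I\cap S|$, where $S$ is a block $B$, a set $\{i\in B\mid\ell_i>t\}$ or a set $\{i\in B\mid h_i>t\}$. These sets form two laminar families. The incidence matrix of the union of two laminar families is totally unimodular~\cite[Chapter~41]{Schrijver}, so a linear program solves the problem.
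\end{proof}

We now associate a partition with $I^*$. Let $H$ be the smallest grid value for which at least one of the following holds:
\begin{equation}\label{eq:H}
|\{i\mid h_i\le H\}|\ge p,\qquad\sum_{i:\,h_i\le H}\ell_i\ge2,\qquad|\{i\mid h_i\le H\}|+|\{i\in I^*\mid\ell_i\le H<h_i\}|\ge p+\Gamma .
\end{equation}
Let $F=\{i\mid h_i<H\}$ and $R^*=\{i\in I^*\mid\ell_i<H\le h_i\}$. By the minimality of $H$,
\begin{equation}\label{eq:PQ}
P:=p-|F|>0,\qquad\ell(F)<2,\qquad Q:=p+\Gamma-|F|-|R^*|>0 .
\end{equation}
Let $\hat H=\max\{H,1/\Gamma\}\le3$. To \emph{split} a set according to $h$ (or $\ell$) at some values means to form one part for each of these values, and one part for each open interval they delimit, including the two unbounded ones. Empty parts are discarded.

\emph{Blocks inside $F$.} Split $F$ according to $h$ at all grid values in $[\eps^6H,H)$, and at the values where the step function $t\mapsto\sum_{i\in F:\,h_i\le t}\ell_i$ first reaches or exceeds a positive multiple of $\eps^3$. These blocks are called \emph{groups}. A group that corresponds to a single value of $h$ is \emph{pure}. Any other group $G$ is \emph{light} and satisfies $\ell(G)\le\eps^3$.

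\emph{Blocks outside $F$.} Split $[n]\setminus F$ according to $h$ at $H$ and at all grid values in $[\eps^6\hat H,\eps^{-6}\hat H]$. This gives at most $\eps^{-2}$ \emph{classes}. For a class $K$ and $X^*\in\{K\cap I^*,K\setminus I^*\}$, let $\rho(X^*)$ be the smallest grid value $\rho$ with $\sum_{i\in X^*:\,\ell_i\le\rho}\ell_i\ge2$, or the largest grid value if there is none. The blocks are obtained by splitting each class $K$ according to $\ell$ at $\rho(K\cap I^*)$, at $\rho(K\setminus I^*)$, and at all grid values in $[\eps^6H,H]$.

The partition has $O(\eps^{-4})$ blocks. It depends on $I^*$ only through $O(\eps^{-2})$ grid values, namely $H$ and the values $\rho$, so all possibilities can be enumerated.

In the next two subsubsections, $I$ is any set with the same signature as $I^*$ for this partition. For a union of blocks $B$, call $(X,X^*)=(B\cap I,B\cap I^*)$ and $(X,X^*)=(B\setminus I,B\setminus I^*)$ \emph{corresponding pairs}. Such a pair satisfies, for all $t\ge0$,
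\begin{equation}\label{eq:close}
|X|=|X^*|,\qquad\nl(X,t)\le(1+\eps^3)\,\nl(X^*,t),\qquad\nh(X,t)\le(1+\eps^3)\,\nh(X^*,t).
\end{equation}

\subsubsection{Normal attacks}

Let $\sigma_\lambda(\bc)$ be the value of $\sigma$ after capping all entries of $\bc$ at $\lambda$. In terms of the non-increasing \emph{deficit} $N(t)=p-|\{i\mid c_i\le t\}|$ of $\bc$,
\begin{equation}\label{eq:integral}
\sigma_\lambda(\bc)=\int_0^\lambda\pos{N(t)}dt\le\sigma(\bc).
\end{equation}
Define $\psi_\lambda(I,A)=\min_{\theta\ge0}\{r\theta+\sigma_\lambda(\bc^\theta)\}$.

\begin{observation}\label{obs:cap}
If the entries of $\bc$ that are at most $\lambda$ number at least $p$ or sum to at least $2$, then $\sigma_\lambda(\bc)\ge\min\{2,\sigma(\bc)\}$.
\end{observation}
\begin{proof}
If there are at least $p$ such entries, then $\sigma_\lambda(\bc)=\sigma(\bc)$. Otherwise, all of them are counted in $\sigma_\lambda(\bc)$.
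\end{proof}

An attack $A$ on $I$ with reserve $r$ is \emph{normal} if
\begin{enumerate}
\item[(N1)] $\min\{h_i,H\}>\eps/(r+1)$ for all $i\in A$;
\item[(N2)] in each block $B$ outside $F$, the attacked items are the first items of $B\cap I$;
\item[(N3)] $r>\eps^{-4}/H$, or $A=\emptyset$, or $\ell(J)<2$, where $J=\{i\in I\setminus A\mid\ell_i<\eps^6H\}$.
\end{enumerate}

\begin{lemma}\label{lem:normal}
Some normal attack $A$ satisfies $\psi_H(I,A)\ge\min\{2,\Psi(I)\}-3\eps$.
\end{lemma}
\begin{proof}
The set $\{i\mid\ell_i\le H<h_i\}$ is a union of blocks, so one of the conditions~\eqref{eq:H} holds with $I$ in place of $I^*$. Hence Observation~\ref{obs:cap} applies with $\lambda=H$ to every cost vector of $I$. An optimal attack $A$ therefore has $\psi_H(I,A)\ge\min\{2,\Psi(I)\}$.

Removing $i$ from $A$ increases the reserve and lowers $\psi_\lambda$ by at most $\min\{h_i,\lambda\}$. Sort $A$ by non-decreasing $\min\{h_i,H\}$, and remove the longest prefix on which these values sum to at most $\eps$. If it has $j$ items, all remaining values exceed $\eps/(j+1)$ and the new reserve is at least $j$. This gives (N1) at a loss of at most $\eps$. Outside $F$, all attacked items have capped cost $H$. Moving an attack to an earlier item of the same block therefore does not lower $\psi_H$, and it preserves (N1). This gives (N2).

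If (N3) fails, then $\ell(J)\ge2$, and Observation~\ref{obs:cap} gives $\psi_{\eps^6H}(I,A)\ge\min\{2,\psi_H(I,A)\}$. Remove any $\min\{|A|,\lfloor\eps^{-4}/H\rfloor+1\}\le2\eps^{-4}/H$ items from $A$. This lowers $\psi_{\eps^6H}$, which is a lower bound on $\psi_H$, by at most $2\eps^2\le\eps$. Now $r>\eps^{-4}/H$ or $A=\emptyset$. This remains true when we restore (N1) and (N2), at a further loss of at most $\eps$.
\end{proof}

\subsubsection{Transferring an attack}

We bound the value of a normal attack on $I$ by imitating it on $I^*$. When the reserve is large, we scale down the reserve and the budget spent in $F$, and move the savings to $R^*$. Since $P$ and $Q$ are positive, this preserves a fraction $1-\eps$ of the deficit.

\begin{lemma}\label{lem:large}
If $A$ is normal and $r>\eps^{-4}/H$, then $\psi_H(I,A)\le1+7\eps$.
\end{lemma}
\begin{proof}
Let $\tau=2/(\eps r)$. We have $\tau<H$ and $\eps r\ge\eps^{-2}$. Call a group \emph{lower} if all its high costs are at most $\eps/(r+1)$, \emph{upper} if they all exceed $\tau$, and \emph{middle} otherwise. All but at most two middle groups have their high costs in $(\eps/(r+1),\tau]$. So there are at most $3+\log_{1+\eps}(4\eps^{-2})\le\eps^{-2}-2$ middle groups.

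For the rest of the proof, we set $\ell_i=0$ in the light middle groups and keep the high costs unchanged. This lowers $\psi_H(I,A)$ by at most $\eps$, does not increase $\Psi(I^*)$, and preserves~\eqref{eq:close}.

\emph{The attack on $I^*$.} Let $G_0$ be the union of the upper groups. For $G=G_0$ and for each middle group $G$, let $k_G=\lceil(1-\eps)|A\cap G|\rceil$. Define
\[
s=\lceil\eps r\rceil,\qquad r^*=\lfloor(1-3\eps)r\rfloor,\qquad b=r+|A\cap F|,\qquad b^*=r^*+s+\sum_Gk_G .
\]
There are at most $\eps^{-2}\le\eps r$ ceilings, so $b^*\le(1-\eps)b\le\Gamma$. Also $r^*\ge(1-4\eps)r$. Let $A^*$ consist of
\begin{itemize}
\item the first $k_G$ items of $G\cap I^*$, for each pure middle group $G$;
\item the $k_G$ items of $G\cap I^*$ of largest high cost (all of them if there are fewer), for each light middle group $G$;
\item the first $k_{G_0}+s$ items of $G_0\cap I^*$;
\item the first $\Gamma-b^*$ items of $R^*$.
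\end{itemize}
Its reserve is at least $r^*$. Since $\Psi(I^*)\le1$, there is a $\theta^*$ such that the cost vector $\bc^*$ of $(I^*,A^*,\theta^*)$ satisfies
\begin{equation}\label{eq:response}
r^*\theta^*+\sigma(\bc^*)\le1.
\end{equation}
In particular, $\theta^*\le2/r=\eps\tau$. Obtain $\tilde{\bc}$ from $\bc^*$ by raising to $h_i$ the cost of every $i\notin I^*$ that lies in $G_0$ or outside $F$. These items have $h_i>\tau$, so $\bc^*\ge(1-\eps)\tilde{\bc}$. In particular, $\sigma(\tilde{\bc})<2$. Finally, let $\theta=\max\{\theta^*,\eps/(r+1)\}$, and let $\bc$ be the cost vector of $(I,A,\theta)$.

\emph{The two deficits.} Let $m(X,t)=|\{i\in X\mid c_i>t\}|$, and define $\tilde m$ likewise from $\tilde{\bc}$. The set $R=\{i\in I\mid\ell_i<H\le h_i\}$ corresponds to $R^*$. At most $\Gamma-b$ of its items are attacked, so at least $\pos{|R|-\nl(R,t)-(\Gamma-b)}$ of them cost at most $t$. For $t<H$, the items outside $F$ with $\tilde c_i\le t$ all lie in $R^*$, and there are exactly $\pos{|R^*|-\nl(R^*,t)-(\Gamma-b^*)}$ of them. The deficits $N$ of $\bc$ and $\tilde N$ of $\tilde{\bc}$ thus satisfy, for $t<H$,
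\begin{align}
N(t)&\le m(F,t)+\min\{P,\ Q+\nl(R,t)-b\},\label{eq:N}\\
\tilde N(t)&=\tilde m(F,t)+\min\{P,\ Q+\nl(R^*,t)-b^*\}.\label{eq:Nt}
\end{align}
By~\eqref{eq:PQ}, \eqref{eq:close} and $b^*\le(1-\eps)b$, the minimum in~\eqref{eq:Nt} is at least $1-\eps$ times the minimum in~\eqref{eq:N}. Inequalities~\eqref{eq:close} also give $\tilde m(X^*,t)\ge(1-\eps)m(X,t)$ for the following corresponding pairs.
\begin{itemize}
\item $X=G\setminus I$ with $G$ lower or middle. Either all $h_i\le\theta$, or all $h_i$ are equal, or all $\ell_i=0$. Hence $m(X,t)=\max\{\nl(X,t),\nh(X,t+\theta)\}$. Since $\theta^*\le\theta$, the same expression for $X^*$ is at most $\tilde m(X^*,t)$.
\item $X=G_0\setminus I$. Here $m(X,t)\le\nh(X,t)$ and $\tilde m(X^*,t)=\nh(X^*,t)$.
\item $X=G\cap I$ with $G$ lower. By (N1), $m(X,t)=\nl(X,t)$, while $\tilde m(X^*,t)=\nl(X^*,t)$.
\item $X=G\cap I$ with $G$ middle. Here
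\begin{equation}\label{eq:mbound}
m(X,t)\le\min\{\nl(X,t)+|A\cap G|,\ \nh(X,t)\},
\end{equation}
and the choice of $A^*$ gives $\tilde m(X^*,t)=\min\{\nl(X^*,t)+k_G,\ \nh(X^*,t)\}$.
\end{itemize}
The remaining part of $F$ is $X^*=G_0\cap I^*$. Let $N^\circ$ be the right-hand side of~\eqref{eq:Nt} with the contribution $\tilde m(X^*,t)$ replaced by $m^\circ(t)=\min\{\nl(X^*,t)+k_{G_0},\nh(X^*,t)\}$. Since~\eqref{eq:mbound} also holds for $G_0$, we have $N^\circ\ge(1-\eps)N$ on $[0,H)$.

We claim that $\tilde N(t)\ge N^\circ(t)$ whenever $t<H$ and $N^\circ(t)>0$. Otherwise $\tilde m(X^*,t)<m^\circ(t)\le\nh(X^*,t)$, so some unattacked item of $X^*$ has low cost at most $t$. Then exactly $k_{G_0}+s$ items of $X^*$ are attacked, and all of them have low cost at most $t$. Their high costs exceed $\tau$, so
\[
\tilde m(X^*,\min\{t,\tau\})\ge\nl(X^*,t)+k_{G_0}+s\ge m^\circ(t)+s .
\]
This forces $t>\tau$. The other terms of~\eqref{eq:Nt} are non-increasing in $t$, so $\tilde N(\tau)\ge N^\circ(t)+s>s$. By~\eqref{eq:integral}, $\sigma(\tilde{\bc})\ge s\tau\ge2$, a contradiction.

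\emph{Conclusion.} The claim and~\eqref{eq:integral} give $\sigma(\bc^*)\ge(1-\eps)\sigma(\tilde{\bc})\ge(1-\eps)^2\sigma_H(\bc)$. With~\eqref{eq:response},
\[
r\theta+\sigma_H(\bc)\le\eps+r\theta^*+\sigma_H(\bc)\le\eps+\frac1{1-4\eps}\le1+6\eps .
\]
Restoring the low costs of the light middle groups adds at most $\eps$.
\end{proof}

When the reserve is small, there is no budget to spare. However, only high costs within a constant factor of $\hat H$ then need to be distinguished, and we can imitate the attack item by item.

\begin{lemma}\label{lem:small}
If $A$ is normal and $r\le\eps^{-4}/H$, then $\psi_H(I,A)\le1+7\eps$.
\end{lemma}
\begin{proof}
Since also $r\le\Gamma$, we have $r\le\eps^{-4}/\hat H$. Moreover $r+1>\eps/\hat H$. This follows from $r=\Gamma$ if $A=\emptyset$, and from (N1) otherwise. Call item $i$ \emph{small} if $h_i<\eps^6\hat H$, and \emph{huge} if $h_i>\eps^{-6}\hat H$. The small items form a union of blocks. By (N1) none of them is attacked, because $\eps/(r+1)\ge\eps^5\hat H/2$. The huge items, if any, form one class. In every remaining group or class, all high costs are equal.

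Define a permutation $\pi$ of $[n]$ as follows. It fixes the small items. On every other block $B$, it maps $B\cap I^*$ onto $B\cap I$ and $B\setminus I^*$ onto $B\setminus I$, preserving the order. Let $(X,X^*)$ be one of these pairs, and let $Y$ consist of the last $k$ items of $X^*$. By~\eqref{eq:close},
\begin{equation}\label{eq:match}
\begin{split}
\sum_{i\in Y}\pos{\ell_{\pi(i)}-\ell_i}&=\int_0^\infty\pos{\min\{k,\nl(X,t)\}-\min\{k,\nl(X^*,t)\}}dt\\
&\le\eps^3\min\{\ell(Y),\ell(\pi(Y))\}.
\end{split}
\end{equation}

The set $A^*=\pi^{-1}(A)$ is an attack on $I^*$ with reserve $r$. So there is a $\theta^*$ such that the cost vector $\bc^*$ of $(I^*,A^*,\theta^*)$ satisfies $r\theta^*+c^*(S)\le1$. Here $S$ is the set of the $p$ cheapest items for $\bc^*$, with ties broken by index. Let $\theta=\max\{\theta^*,\eps^6\hat H\}$, let $\bc$ be the cost vector of $(I,A,\theta)$, and let $e_i=\pos{\min\{H,c_{\pi(i)}\}-c_i^*}$. Selecting $\pi(S)$ shows that
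\[
\psi_H(I,A)\le r\theta+c^*(S)+e(S)\le1+\eps^2+e(S).
\]

We have $e_i=0$ in three cases.
\begin{itemize}
\item Item $i$ is small. Then $c_{\pi(i)}=\ell_i\le c^*_i$.
\item Item $i$ is in $A^*$. Then $h_i$ and $h_{\pi(i)}$ are equal or both at least $H$.
\item Item $i$ is huge and not in $I^*$. Then $\hat H<3\eps^6$, so $r\ge1$ and $\theta^*\le1/r\le2\hat H/\eps$. Hence $c_i^*\ge h_i-\theta^*\ge H$.
\end{itemize}
In all other cases $e_i\le\pos{\ell_{\pi(i)}-\ell_i}$. Applying~\eqref{eq:match} with $Y=X^*$ in each group gives $e(F)\le\eps^3\ell(F)\le2\eps^3$.

Now let $K$ be a class of items that are not small. Let $X^*=K\setminus I^*$ with $K$ not huge, or let $X^*=K\cap I^*$ in the case $A=\emptyset$. On $X^*$ the cost $c_i^*$ is non-decreasing in $i$, so $S\cap X^*$ consists of the first items of $X^*$. As $\ell(S)\le1$, they all have $\ell_i\le\rho(X^*)$. The items of $K$ with $\ell_i=\rho(X^*)$ form a block, on which $e_i=0$. The items of $K$ with $\ell_i<\rho(X^*)$ form a union of blocks, and those in $X^*$ have total low cost less than $2$. By~\eqref{eq:match}, $e(S\cap X^*)\le2\eps^3$. There are at most $2\eps^{-2}$ such sets $X^*$, so together they contribute at most $4\eps$.

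It remains to treat the items of $I^*\setminus(A^*\cup F)$ that are not small, in the case $A\ne\emptyset$. If $\ell_i\ge\eps^6H$, then $\ell_i$ and $\ell_{\pi(i)}$ are equal or both exceed $H$, so $e_i=0$. In a block $B$ with low costs below $\eps^6H$, the unattacked items are the last items of $B\cap I^*$ by (N2), and $\pi$ maps them into $J$. By~\eqref{eq:match} and (N3), these blocks contribute at most $\eps^3\ell(J)\le2\eps^3$.

Altogether, $\psi_H(I,A)\le1+\eps^2+4\eps^3+4\eps\le1+7\eps$.
\end{proof}

Lemmas~\ref{lem:normal}, \ref{lem:large} and~\ref{lem:small} give the property we were after.

\begin{corollary}\label{cor:sign}
Every set $I$ with the same signature as $I^*$ satisfies $\Psi(I)\le1+10\eps$.
\end{corollary}

\subsubsection{The algorithm}

We still have to recognize a good set in the list.

\begin{lemma}\label{lem:eval}
If all costs are at most $3$, then for any $I$ we can compute in time $(n/\eps)^{O(1/\eps)}$ a number $\tilde\Psi(I)\ge\Psi(I)$ such that $\tilde\Psi(I)\le\Psi(I)+2\eps$ whenever $\Psi(I)\le3/2$.
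\end{lemma}
\begin{proof}
Round all low and high costs up to multiples of $\eps/n$, which adds at most $\eps$ to $\Psi(I)$. For a reserve $r\ge1$, restrict $\theta$ to $\Theta_r=\{0,\eps/r,2\eps/r,\dots,2/r\}$. Rounding $\theta$ up shows that this adds at most $\eps$ to any value $\psi(I,A)\le2$. For $r=0$, the set $\Theta_0=\{4\}$ loses nothing. Let $\tilde\Psi(I)$ be the resulting value. By Observation~\ref{obs:dual},
\[
\tilde\Psi(I)=\max_r\ \max_{(\lambda_\theta)_{\theta\in\Theta_r}}\ \max_{A\subseteq I,\,|A|=\Gamma-r}\ \min_{\theta\in\Theta_r}\Lag(\theta,\lambda_\theta),
\]
where $\lambda_\theta$ ranges over the at most $3n$ numbers $\ell_i$, $h_i$ and $h_i-\theta$. Enumerate $r$ and $(\lambda_\theta)$. Then $\Lag(\theta,\lambda_\theta)$ is a constant plus $\sum_{i\in A}(\pos{\lambda_\theta-\ell_i}-\pos{\lambda_\theta-h_i})$. The summands lie in $[0,3]$ and are multiples of $\eps/(n\max\{r,1\})$. Dynamic programming over the items lists all attainable vectors formed by $|A|$ and these $O(1/\eps)$ sums.
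\end{proof}

\begin{theorem}\label{thm:ptas}
Problem~\eqref{eq:OU} with $\I=\I^{KP}$ admits a PTAS. Its running time is $(n/\eps)^{O(\eps^{-7})}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
For a guess $V>0$, we run the following test.
\begin{enumerate}
\item Multiply all low and high costs by $(1-2\eps)/V$, cap them at $2$, and round them up to the grid.
\item For each choice of $H$ and of the values $\rho$, build the partition. For each candidate signature, compute a set of minimum weight by Lemma~\ref{lem:sign}.
\item Accept any of these sets that satisfies $a(I)\le C$ and $\tilde\Psi(I)\le1+12\eps$.
\end{enumerate}
An accepted set has value at most $V(1+12\eps)/(1-2\eps)$ in the original instance. If $V\ge{}$OPT, the rounded instance has optimal value at most $(1+\eps)(1-2\eps)+\eps\le1$, so Assumption~\ref{ass:grid} holds after sorting. Step 2 then produces a set with the signature of $I^*$ and weight at most $a(I^*)\le C$. The test succeeds by Corollary~\ref{cor:sign} and Lemma~\ref{lem:eval}.

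A positive optimal value lies in $[c,pc]$ for some positive low or high cost $c$. We try $V=c(1+\eps)^j$ for all such $c$ and $0\le j\le\lceil\log_{1+\eps}p\rceil$. We also try half the smallest positive cost, for which any accepted set has value $0$. The smallest successful guess yields a set of value at most $(1+O(\eps))$OPT, and rescaling $\eps$ concludes the proof.
\end{proof}

\section{Continuous budgeted uncertainty}\label{sec:cont}

We now replace $\UG$ by $\{\pmb\delta\in[0,1]^n\mid\sum_i\delta_i\le\Gamma\}$, where $\Gamma$ may be fractional, and we denote the value of a query set by $\Phi(I)$. Minimizing $\Phi$ is NP-hard even for $p=2$ and a bound on the number of queries~\cite{CGOP}.

\subsection{Expression of $\Phi(I)$}

For a finitely supported random pair $(\bx,\theta)$ in $\{0,1\}^n\times\mathbb R_+$, define
\[
\phi_I(\bx,\theta)=\Gamma\,\E\theta+\sum_{i\in[n]}\ell_i\,\E x_i+\sum_{i\notin I}\E\big(\pos{d_i-\theta}x_i\big)+\sum_{i\in I}\pos{d_i\,\E x_i-\E\theta}.
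\]
The next lemma is a probabilistic form of the linear programming reformulation of~\cite{OPR}.

\begin{lemma}\label{lem:mixed}
$\Phi(I)$ is the minimum of $\phi_I(\bx,\theta)$ over the random pairs with $\bx\in\X$.
\end{lemma}
\begin{proof}
As in Observation~\ref{obs:dual}, $\Phi(I)$ is the maximum over $\pmb\gamma\in[0,1]^I$ with $\gamma(I)\le\Gamma$ of the minimum over $(\bx,\theta)\in\X\times\mathbb R_+$ of
\[
\Gamma\theta+\sum_i\ell_ix_i+\sum_{i\notin I}\pos{d_i-\theta}x_i+\sum_{i\in I}\gamma_i(d_ix_i-\theta).
\]
Taking expectations shows that $\Phi(I)\le\phi_I(\bx,\theta)$ for every random pair. Conversely, $\theta$ can be restricted to $\{0,d_1,\dots,d_n\}$, and the expression is affine in $\pmb\gamma$. By the minimax theorem, there is a random pair whose expected value, maximized over $\pmb\gamma$, equals $\Phi(I)$. By duality, the maximum over $\pmb\gamma$ of the expectation of the last sum is $\Gamma\mu+\sum_{i\in I}\pos{d_i\E x_i-\E\theta-\mu}$ for some $\mu\ge0$. Hence $\phi_I(\bx,\theta+\mu)\le\Phi(I)$.
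\end{proof}

\begin{observation}\label{obs:cond}
Condition a random pair on an event of probability at least $1-\eps$, and add a constant to $\theta$ so that its new mean is $1/(1-\eps)$ times the old one. This constant is non-negative, and $\phi_I$ is multiplied by at most $1/(1-\eps)$.
\end{observation}
\begin{proof}
Conditioning multiplies the mean of any non-negative variable by at most $1/(1-\eps)$. Apply this to $\theta$ and to each term of $\phi_I$.
\end{proof}

\subsection{Approximation scheme for knapsack query sets}

\begin{theorem}\label{thm:cont}
The problem $\min_{I\in\I^{KP}}\Phi(I)$ admits a PTAS.
\end{theorem}
\begin{proof}
Let $\eps\le1/2$ with $1/\eps$ integer, let $K=\eps^{-2}$, and suppose that we have guessed $V\ge{}$OPT with $V>0$. Put $u=V/\Gamma$. Take an optimal $I$ and an optimal pair in Lemma~\ref{lem:mixed}, so that $\E\theta\le u$. By Markov's inequality, Observation~\ref{obs:cond} applies to the event $\theta\le u/\eps$. It yields a pair with $\theta\le2u/\eps$ and $\phi_I\le V/(1-\eps)$.

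Order the outcomes by $\theta$ and cut them into $K$ slices of probability $1/K$, splitting outcomes if necessary. On slice $k$, replace $\theta$ by its maximum over the slice, rounded up to a multiple $\theta_k$ of $\eps u$. A telescoping sum shows that $\E\theta$ grows by at most $2u/(\eps K)+\eps u=3\eps u$. No term of $\phi_I$ other than $\Gamma\,\E\theta$ grows, so now $\phi_I\le(1+5\eps)V$. Let $\bx^k$ be the mean of $\bx$ on slice $k$, and let $\bar{\bx}$ and $\bar\theta$ be the averages over $k$. Then $\phi_I=\Gamma\bar\theta+\sum_if_i$, where
\[
f_i=\ell_i\bar x_i+\begin{cases}\pos{d_i\bar x_i-\bar\theta}&i\in I,\\[2pt] \frac1K\sum_k\pos{d_i-\theta_k}x_i^k&i\notin I.\end{cases}
\]
Round each $x_i^k$ down to a multiple of $\eps/n$, and then each $f_i$ up to a multiple $f'_i$ of $\eps V/n$. We obtain a solution of
\begin{equation}\label{eq:dp}
a(I)\le C,\qquad\Gamma\bar\theta+\sum_if_i'\le(1+6\eps)V,\qquad p-\eps\le\sum_ix_i^k\le p\quad\forall k\in[K].
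\end{equation}

The number of possible vectors $(\theta_k)$ depends only on $\eps$. For each of them, dynamic programming over the items solves~\eqref{eq:dp} in $(n/\eps)^{O(K)}$ steps. The decision for item $i$ consists of whether $i\in I$ and of $(x_i^k)_k$. A state consists of the partial sums of the $f'_i$ and of the $x_i^k$, and stores the least weight that attains them.

Conversely, take any solution of~\eqref{eq:dp}. The polytope $\{\bx\in[0,1]^n\mid p-1\le\sum_ix_i\le p\}$ is integral. So $\bx^k$ is the mean of a random binary vector with $p-1$ or $p$ ones, and this vector has $p$ ones with probability at least $1-\eps$. Draw $k$ uniformly, draw $\bx$ from this distribution, and set $\theta=\theta_k$. Observation~\ref{obs:cond} for the event $\bx\in\X$ and Lemma~\ref{lem:mixed} give $\Phi(I)\le(1+6\eps)V/(1-\eps)$.

Finally, the scenario with all $\delta_i=\Gamma/n$ shows that $(\Gamma/n)\,\sigma(\pmb h)\le\text{OPT}\le\sigma(\pmb h)$. If $\sigma(\pmb h)=0$, every query set is optimal. Otherwise, we try polynomially many guesses $V$ in geometric progression of ratio $1+\eps$, and keep the smallest one for which~\eqref{eq:dp} is solvable.
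\end{proof}

\section{Conclusion}\label{sec:conc}

Selecting several items changes the nature of robust selection with information discovery. With a discrete budget and a bound on the number of queries, the problem is solvable in linear time for one item~\cite{CGP}, but it is $\Sig$-complete and strongly NP-hard in general. Near-optimal query sets can still be found in polynomial time, under both budgets and with a knapsack constraint on the queries. For the discrete budget, the scheme cannot be made fully polynomial unless P${}={}$NP.

The exponents of our schemes are large, so they are of theoretical interest only. We do not know whether a running time $f(\eps)\,n^{O(1)}$ is possible for the discrete budget, whether the $\Sig$-hardness holds in the strong sense, or whether the continuous budget admits an FPTAS.

\end{document}
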